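# Coupled risk measures and their simultaneous confidence intervals when losses have infinite variance

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Confidence intervals for risk measures of heavy-tailed losses are usually justified for one risk measure at a time. We ask by how much they must be widened to hold for a whole class of risk measures at once. When the tail index $\gamma$ lies in $(1/2,1)$, a bounded factor suffices. A chi-square ball of fixed radius around the Hill–Weissman fit simultaneously covers all law-invariant convex risk measures, the relative tail value at risk and the Zenga curve at all levels bounded away from zero, and all monotone couplings of these. We find the limiting one-sided coverage in closed form. For $\gamma=2/3$, replacing 1.96 by 2.24 gives an asymptotic simultaneous coverage of at least 95%. A second finite radius also covers all weighted premiums. When $\gamma\le 1/2$, no fixed radius covers even the family of tail values at risk.

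## 1. Introduction

A risk measure assigns a number $\Pi[G]$, possibly infinite, to the cumulative distribution function (cdf) $G$ of a loss. We consider cdfs with $G(0)=0$, unbounded support and finite mean $\mu_G$. We write $S_G=1-G$, denote the quantile function by $Q_G$, and put
$$
m_G(b)=\int_{(b,\infty)}x\,dG(x),\qquad P_G(d)=\int_d^\infty S_G(x)\,dx,\qquad \Lambda_G(p)=\frac1{\mu_G}\int_0^pQ_G(s)\,ds .
$$
Necir and Zitikis (2011) introduced the coupled risk measures
$$
\Pi[G]=\mathcal H(L_1[G],L_2[G]),\qquad L_i[G]=\int_0^1H_i\circ Q_G(s)\,d\Psi_i(s).
$$
They constructed an estimator that is asymptotically normal under heavy tails for a fixed choice of $\mathcal H$, $H_i$ and $\Psi_i$.

In practice a level, a loading or a weight function is often chosen after the data have been seen, or a whole curve is reported. Intervals are then needed for all choices at once. Some restriction on the choices is unavoidable (Theorem 3.4), and we impose monotonicity. Write
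$$
G\preceq_1G'\quad\text{if}\quad m_G(b)\le m_{G'}(b)\ \text{ for all } b\ge0,
$$
$$
G\preceq_2G'\quad\text{if}\quad \frac{m_G(b)}{S_G(a)}\le\frac{m_{G'}(b)}{S_{G'}(a)}\ \text{ for all } 0\le a\le b .
$$
The first relation is the star-shaped order (Shaked and Shanthikumar, 2007). The second requires that order conditionally on exceeding any level $a$.

Fix $p_0\in(0,1)$. For $i=1,2$, let $\mathcal C_i$ be the class of all functionals $\Pi$ such that
$$
G\preceq_iG'\ \text{ and }\ \Lambda_G\ge\Lambda_{G'}\text{ on }[p_0,1]\qquad\Longrightarrow\qquad \Pi[G]\le\Pi[G'] .
$$
Then $\mathcal C_1\subset\mathcal C_2$. Both classes are closed under couplings $\mathcal H$ that are non-decreasing in each argument.

**Note 1.1.** We also allow $p_0=0$ when the population quantile function is bounded away from zero and Lipschitz near $0$, as it is for Pareto losses.

**Example 1.1.** Let $H\ge 0$ be left-continuous with $H(x)/x$ non-decreasing. Let $\Psi$ be continuous, non-decreasing and convex. Then $\int_0^1H\circ Q_G\,d\Psi$ belongs to $\mathcal C_1$. Indeed, it is a mixture over $p$ of the functionals
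$$
\int_p^1H\circ Q_G(s)\,ds=\min_{d\ge0}\Big\{(1-p)d+\int(H-d)_+\,dG\Big\},\tag{1.1}
$$
where the minimum is attained at $d=H\circ Q_G(p)$, and $(H(x)-d)_+$ is a mixture of the functions $x\mathbf 1\{x>b\}$.

This covers all stop-loss premiums and all concave distortion risk measures. Among them are the tail value at risk $\mathrm{TVaR}[p,G]=(1-p)^{-1}\int_p^1Q_G$ and the proportional hazards transform $\mathrm{PHT}[\rho,G]=\int_0^\infty S_G^{1/\rho}$, $\rho\ge1$. Since $\preceq_1$ implies the increasing convex order, $\mathcal C_1$ also contains every law-invariant convex risk measure with the Fatou property (Bäuerle and Müller, 2006).

**Example 1.2.** The relative measure $\mathrm{TVaR}[p,G]/\mu_G$ and the Zenga (2007) ordinate
$$
Z_G(p)=1-\frac{1-p}{p}\cdot\frac{\Lambda_G(p)}{1-\Lambda_G(p)}
$$
are decreasing functions of $\Lambda_G(p)$. They belong to $\mathcal C_1$ for all $p\ge p_0$. When $p_0=0$, so do all relative concave distortion risk measures and all Lorenz-consistent inequality indices.

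**Example 1.3.** Let $H\ge0$ be non-decreasing, left-continuous and not identically zero. The weighted premium of Furman and Zitikis (2008) is $\int xH\,dG\big/\int H\,dG$, read as $\infty$ when the numerator is infinite. It belongs to $\mathcal C_2$.

To see this, let $G\preceq_2G'$. We may assume that the premium of $G'$ is finite, and then so is the premium $y$ of $G$. The function $g(b)=\sup_{a\le b}S_{G'}(a)/S_G(a)$ is non-decreasing, with $m_{G'}\ge gm_G$ and $S_{G'}\le gS_G$. The ratio $m_G/S_G$ is non-decreasing and passes the level $y$ at some point $a_0$. Hence
$$
m_{G'}-yS_{G'}\ \ge\ g\,(m_G-yS_G)\ \ge\ g(a_0)(m_G-yS_G).
$$
Write $H(x)=\nu([0,x))$ for $x>0$ and integrate with respect to $\nu$. The right-hand side integrates to zero, so the premium of $G'$ is at least $y$.

Our aim is to determine the cost of covering all of $\mathcal C_1$, or all of $\mathcal C_2$, at once. One might expect heavy tails to raise this cost. In fact it is bounded precisely when the tail index exceeds $1/2$.

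Section 2 constructs the confidence limits and relates them to earlier work. Section 3 states the results, Section 4 illustrates them, and Section 5 contains the proofs.

## 2. Constructing confidence limits for $\Pi[F]$

Let $X_1,\dots,X_n$ be independent losses with a continuous cdf $F$, and let $S_F$ be regularly varying with index $-1/\gamma$, where $0<\gamma<1$. Put
$$
\varepsilon(u)=\sup_{x\ge u}\ \sup_{1\le y\le e}\Big|\log\frac{S_F(xy)}{S_F(x)}+\frac{\log y}{\gamma}\Big| .
$$
With $u_n=Q_F(1-k/n)$, we assume throughout that the integers $k=k_n$ satisfy
$$
k\to\infty,\qquad k/n\to0,\qquad \sqrt k\,\varepsilon(u_n/2)\to0. \tag{2.1}
$$

**Note 2.1.** Since $\varepsilon(u)\to0$, condition (2.1) holds whenever $k$ grows slowly enough. It also holds under the usual second-order condition with a negative second-order parameter and $\sqrt kA(n/k)\to0$ (de Haan and Ferreira, 2006, Theorem 2.3.9).

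Let $T=X_{n-k:n}$, and let $\widehat\gamma=k^{-1}\sum_{j=1}^k\log(X_{n-j+1:n}/T)$ be the Hill estimator. Consider the cdfs $G$ that put masses $q_j\ge0$ at $X_{j:n}$, $j\le n-k$, and have the tail
$$
S_G(x)=q\,(x/T)^{-1/\eta},\quad x\ge T,\qquad\text{where}\quad q=1-\sum_jq_j>0,\quad 0<\eta<1 .
$$
Let $\mathcal B_n(c)$ be the set of those that satisfy
$$
\sum_{j=1}^{n-k}(nq_j-1)^2+\frac{(nq-k)^2}{k}+k\Big(\frac{\eta}{\widehat\gamma}-1\Big)^2\le c^2. \tag{2.2}
$$
The centre $\widehat F$ of this ball has the empirical quantiles up to the level $1-k/n$ and the Weissman quantiles above it. Thus $\widehat\Pi_n=\Pi[\widehat F]$ is the estimator of Necir and Zitikis when $H_1$ and $H_2$ are power functions. Our confidence limits are
$$
\underline\Pi_n(c)=\inf_{G\in\mathcal B_n(c)}\Pi[G],\qquad \overline\Pi_n(c)=\sup_{G\in\mathcal B_n(c)}\Pi[G].
$$
For large $n$ every member of the ball has atoms, so the ball does not contain $F$.

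The ingredients of this construction are known. Peng (2001) estimated the mean by attaching a Pareto tail to the sample, and (2.2) is a quadratic version of the empirical likelihood that Peng (2004) used for the mean. Divergence balls as a source of confidence limits were studied by Duchi et al. (2021), and by Lam (2019), who calibrated them for families of expectations. Restricting Scheffé's method to a cone goes back to Bohrer (1967).

Earlier simultaneous results concern other situations. Classical Lorenz bands (Csörgő et al., 1998) need a finite variance. Distribution-free bands for $F$ bound all distortion risk measures at once (see Chen et al., 2025), but for unbounded losses their upper limit for the mean is infinite. Under heavy tails, El Methni and Stupfler (2017) obtain joint limits for finitely many extreme distortion risk measures. Pardhi and Deo (2026) cover one spectral risk measure over all portfolios, at an extreme level where the error in the tail index dominates. We know of no earlier result that covers all convex risk measures under infinite variance with intervals of the pointwise order of length.

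## 3. Establishing the simultaneous coverage of the limits

Until Theorem 3.4, let $1/2<\gamma<1$ and put
$$
\xi=\frac{1-\gamma}{\gamma}\in(0,1).
$$
Let $\mathbb W=(Z,W)$, where $W$ is a standard Wiener process restricted to $[1,\infty)$ and $Z$ is an independent standard normal variable. For $1\le s\le t\le\infty$, define
$$
\ell_{s,t}(z,w)=z+\xi\Big\{\gamma w(1)+(1-\gamma)\frac{w(s)}{s^{\gamma}}+\gamma(1-\gamma)\int_1^s\frac{w(r)}{r^{\gamma+1}}\,dr-s^{1-\gamma}\frac{w(t)}{t}\Big\},
$$
omitting any term that contains $w(\infty)$. In particular, $\ell_{1,1}(z,w)=z$.

Let $\mathcal L_1$ be the convex hull of $\ell_{1,1}$ and all $\ell_{s,\infty}$. Let $\mathcal L_2$ be the convex hull of all $\ell_{s,t}$. With $\|\ell\|^2=\operatorname{Var}\ell(\mathbb W)$, put
$$
M_i^{\pm}=\sup_{\ell\in\mathcal L_i}\frac{(\pm\ell(\mathbb W))_+}{\|\ell\|}.
$$
The variables $M_i^+$ and $M_i^-$ have the same law, which depends only on $\gamma$. The following theorem is our main result.

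**Theorem 3.1.** *Let $i\in\{1,2\}$. The variable $M_i^+$ is finite almost surely, and its cdf is continuous and strictly increasing on $(0,\infty)$. For every $c>0$,*
$$
\mathbf P\big(\Pi[F]\le\overline\Pi_n(c)\ \text{ for all }\Pi\in\mathcal C_i\big)\to\mathbf P(M_i^-\le c)
$$
*and*
$$
\mathbf P\big(\underline\Pi_n(c)\le\Pi[F]\le\overline\Pi_n(c)\ \text{ for all }\Pi\in\mathcal C_i\big)\to\mathbf P(M_i^-\le c,\ M_i^+\le c).
$$
*For $i=1$, the limits are unchanged if $\mathcal C_1$ is reduced to the $L$-functionals of Example 1.1.*

The probabilities may be read as either inner or outer ones. No bound is placed on how far a risk measure extrapolates beyond the sample. For example, the tail values at risk are covered at all levels $p\in[0,1)$.

For $0<\alpha<1/2$, define $c_i(\alpha,\gamma)$ by $\mathbf P(M_i^+>c_i(\alpha,\gamma))=\alpha$.

**Corollary 3.1.** *With $c=c_i(\alpha,\widehat\gamma)$, the upper limits have asymptotic simultaneous coverage exactly $1-\alpha$ over $\mathcal C_i$. The two-sided intervals have asymptotic simultaneous coverage at least $1-2\alpha$.*

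For the first class the limit law is explicit.

**Theorem 3.2.** *Let $v_0=\operatorname{artanh}\xi$ and $v_1=\operatorname{artanh}(\xi^2)$. For $c>0$,*
$$
\mathbf P(M_1^+>c)=\sum_{j\ge1}\omega_j\,\mathbf P(\chi_j^2>c^2),
$$
*where the weights are given by*
$$
\sum_{j\ge1}\omega_j\lambda^j=\frac{\lambda}{2\pi}\Bigg\{\arccos\xi+\int_0^{v_1}e^{\lambda v}\Bigg(\frac1{\sqrt{\sinh^2v_1-\sinh^2v}}+\frac{1+\lambda}{\sqrt{\sinh^2v_0-\sinh^2v}}\Bigg)dv\Bigg\}. \tag{3.1}
$$

**Note 3.1.** The cone behind Theorem 3.2 is generated by a Brownian motion observed on an interval and at one earlier time. The extra time represents the Hill estimator. For an interval alone, the corresponding weights were found by Kabluchko (2026, Theorem 1.9) through polyhedral approximation. Our proof uses the Poisson description of the Brownian concave majorant (Groeneboom, 1983; Pitman and Ross, 2012). We have no closed form for the law of $M_2^+$ or for the two-sided limits.

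The next theorem shows that the radius $c$ takes the place of the normal quantile in the usual intervals.

**Theorem 3.3.** *For $i=1,2$, let $L_i$ be either $\mathrm{PHT}[\rho_i,\cdot]$ with $1\le\rho_i<1/\gamma$, or a tail value at risk at a fixed level, in which case put $\rho_i=1$. Let $\mathcal H$ be differentiable at $(L_1[F],L_2[F])$, and let $\Pi=\mathcal H(L_1,L_2)$. Put $d_n=k^{-1/2}u_n(k/n)^{1/\max(\rho_1,\rho_2)}$. Then there is $\sigma\ge0$ such that $(\widehat\Pi_n-\Pi[F])/d_n\to_d\mathcal N(0,\sigma^2)$ and*
$$
\overline\Pi_n(c)=\widehat\Pi_n+c\sigma d_n+o_{\mathbf P}(d_n),\qquad \underline\Pi_n(c)=\widehat\Pi_n-c\sigma d_n+o_{\mathbf P}(d_n).
$$

Finally, both the heavy tail and a restriction on the class are needed.

**Theorem 3.4.** *For every $c>0$, the probability that $\Pi[F]\le\overline\Pi_n(c)$ for all $\Pi\in\mathcal C$ tends to zero in each of the following cases:*

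1. *$0<\gamma\le1/2$, and $\mathcal C$ consists of the functionals $\mathrm{TVaR}[p,\cdot]$, $p_0\le p<1$;*
2. *$0<\gamma<1$, and $\mathcal C$ consists of the exceedance probabilities $G\mapsto S_G(b)$, $b>0$.*

## 4. Critical values: illustrative examples

### The cost of simultaneity

Expanding (3.1) in powers of $\lambda$ gives the following approximate values. The critical values are rounded upwards.

| $\gamma$ | $\omega_1$ | $\omega_2$ | $\omega_3$ | $\omega_4$ | $c_1(0.025,\gamma)$ |
|---|---|---|---|---|---|
| 0.60 | 0.460 | 0.184 | 0.039 | 0.006 | 2.39 |
| 2/3 | 0.486 | 0.122 | 0.014 | 0.001 | 2.24 |
| 0.75 | 0.496 | 0.072 | 0.004 | 0.000 | 2.13 |
| 0.90 | 0.500 | 0.020 | 0.000 | 0.000 | 2.01 |

At $\gamma=2/3$, the simultaneous intervals in Theorem 3.3 are thus asymptotically about 14% longer than the pointwise 95% intervals, provided $\sigma>0$. As $\gamma\uparrow1$, the right-hand side of (3.1) tends to $\lambda/2$, and the critical value tends to the normal quantile. As $\gamma\downarrow1/2$, every weight tends to zero and the critical value diverges. These statements are asymptotic for a fixed $F$, and they rely on the negligible bias assumed in (2.1).

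### PHT, TVaR and the Zenga curve

For $\mathrm{PHT}[\rho,F]$, formula (5.12) below gives
$$
\sigma=\frac{\gamma(1-\kappa)}{\rho\,\kappa^2\sqrt{1-2\kappa}},\qquad \kappa=\frac1\rho-\gamma .
$$
For the mean this is $\sigma_1=\gamma^2/\big((1-\gamma)^2\sqrt{2\gamma-1}\big)$. For $\mathrm{TVaR}[p,F]$ we have $\sigma=\sigma_1/(1-p)$, in agreement with Necir and Zitikis (2011). For the Zenga ordinate, $\sigma=\sigma_1(1-Z_F(p))\big/\int_p^1Q_F$. One radius serves all these measures together.

### Why heavy tails help

Every $\ell\in\mathcal L_i$ contains the standardized Hill error $Z$ with coefficient one, so its variance is at least one. When $\gamma>1/2$, the weight $s^{-\gamma}$ overcomes the growth of $W(s)$, and the variables $\ell(\mathbb W)$ are uniformly bounded. When $\gamma\le1/2$, successive layers of the sample below $T$ contribute nearly independent errors, and the number of layers grows with $n$.

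## 5. Proofs

We prove four lemmas and then the theorems. The first two lemmas hold for all $\gamma\in(0,1)$. All $O_{\mathbf P}$ and $o_{\mathbf P}$ terms are uniform in $G\in\mathcal B_n(c)$.

Fix $\theta>1/2$, with $\theta<\gamma$ if $\gamma>1/2$, and put
$$
|(z,w)|_\theta=|z|+\sup_{s\ge1}s^{-\theta}|w(s)|.
$$
A *linear form* is a map $\ell(z,w)=\nu_0z+\int_{[1,\infty)} w\,d\nu$ with $\int s^\theta d|\nu|<\infty$. It satisfies $\|\ell\|^2=\nu_0^2+\iint\min(s,t)\,d\nu\,d\nu$. When $\gamma>1/2$, the $\ell_{s,t}$ are linear forms, and they are uniformly bounded with respect to $|\cdot|_\theta$.

To $G\in\mathcal B_n(c)$ we attach the coordinates $\mathbb W_G=(z_G,w_G)$, where
$$
z_G=\sqrt k\Big(\frac\eta\gamma-1\Big),\qquad w_G(s)=\frac n{\sqrt k}(S_G-S_F)(Ts^{-\gamma}),\quad s\ge1 .
$$

Put $\varepsilon_n=\varepsilon(u_n/2)$. Iterating the definition of $\varepsilon$ gives, for $u_n/2\le a\le b$,
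$$
\Big|\log\frac{S_F(b)}{S_F(a)}+\frac1\gamma\log\frac ba\Big|\le\varepsilon_n\Big(1+\log\frac ba\Big). \tag{5.1}
$$
By integration, uniformly in $a\ge u_n/2$ and for fixed $\beta>\gamma$,
$$
\int_a^\infty S_F(x)\frac{dx}x=\gamma S_F(a)(1+O(\varepsilon_n)),\qquad \int_a^\infty S_F^\beta(x)\,dx=\frac{\gamma aS_F^\beta(a)}{\beta-\gamma}(1+O(\varepsilon_n)). \tag{5.2}
$$

**Lemma 5.1.** *On a suitable probability space, $|\mathbb W_{\widehat F}-\mathbb W|_\theta\to0$ and $T/u_n\to1$ in probability. Moreover, $|\mathbb W_G|_\theta=O_{\mathbf P}(1)$ and $\sup_{x\le T}|G(x)-F(x)|=O_{\mathbf P}(n^{-1/2})$. For fixed $\beta>\gamma$,*
$$
\frac{\sqrt k}{T(k/n)^\beta}\int_T^\infty(S_G^\beta-S_F^\beta)\,dx=\frac{\beta\gamma\, z_G}{(\beta-\gamma)^2}+\frac{\beta\gamma\, w_G(1)}{\beta-\gamma}+o_{\mathbf P}(1). \tag{5.3}
$$

*Proof.* Let $S_n$ be the empirical survival function. For $s>0$, put
$$
N_n(s)=\frac nkS_F(u_ns^{-\gamma}),\qquad e_n(s)=\frac n{\sqrt k}(S_n-S_F)(u_ns^{-\gamma}).
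$$
Then $N_n(s)\to s$ locally uniformly. Potter's bounds give $N_n(s)\le C_\delta\max(s^{1-\delta},s^{1+\delta})$ for every small $\delta>0$ and all large $n$. It is classical that $T/u_n\to1$ in probability, and that $e_n$ converges weakly to a Wiener process $W$ on compact subsets of $(0,\infty)$ (de Haan and Ferreira, 2006, Section 5.1).

We also have $\mathbf E\sup_{r\le s}e_n(r)^2\le CN_n(s)$. When $kN_n(s)/n\le1/2$, this follows from Doob's inequality for the martingale $(S_n-S_F)/F$, run in the direction of decreasing argument. Otherwise it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Let $\psi(s)=\max(s^{1/4},s^\theta)$. Summing the moment bound over dyadic intervals shows that $e_n/\psi$ is uniformly negligible near $0$ and $\infty$. Hence $e_n/\psi\to W/\psi$ weakly in the supremum norm on $(0,\infty)$. By the almost sure representation theorem (van der Vaart and Wellner, 1996, Section 1.10), we may assume convergence in probability.

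Replacing $u_n$ by $T$ rescales $s$ by a factor $1+o_{\mathbf P}(1)$. The resulting process $\widetilde e_n$ therefore has the same limit, and it equals $w_{\widehat F}$ on $[1,\infty)$. Next,
$$
\widehat\gamma=\frac nk\int_T^\infty S_F(x)\frac{dx}x+\frac\gamma{\sqrt k}\int_0^1\widetilde e_n(s)\frac{ds}s,\qquad \frac nkS_F(T)=1-\frac{\widetilde e_n(1)}{\sqrt k}.
$$
By (5.2), $z_{\widehat F}\to Z:=\int_0^1W(s)s^{-1}ds-W(1)$. This variable is standard normal and is uncorrelated with $W(s)$ for $s\ge1$. This proves the first assertion.

Put $\widehat N_n(s)=(n/k)S_n(Ts^{-\gamma})$. By the above, $\widehat N_n(s)\to s$ locally uniformly in probability, and $\sup_{s\ge1}s^{-2\theta}\widehat N_n(s)=O_{\mathbf P}(1)$. We have
$$
w_G(s)-w_{\widehat F}(s)=\frac{nq-k}{\sqrt k}+\frac1{\sqrt k}\sum_{j\le n-k}(nq_j-1)\mathbf 1\{X_{j:n}>Ts^{-\gamma}\}. \tag{5.4}
$$
By the Cauchy–Schwarz inequality, the modulus of (5.4) is at most $c\widehat N_n(s)^{1/2}\le c\sqrt{n/k}$. Also, $|z_G-z_{\widehat F}|\le c\widehat\gamma/\gamma$. These two facts give both stochastic bounds.

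Finally, $\int_T^\infty S_G^\beta=Tq^\beta\eta/(\beta-\eta)$. A Taylor expansion in $(q,\eta)$ at $(S_F(T),\gamma)$, together with (5.2), yields (5.3). ∎

Let $\mathbb H$ be the Hilbert space of pairs $h=(h_0,h_1)$, with $h_0$ real and $h_1$ absolutely continuous on $[1,\infty)$, such that
$$
|h|^2=h_0^2+h_1(1)^2+\int_1^\infty h_1'(s)^2ds<\infty .
$$
Every linear form satisfies $\|\ell\|=\max_{|h|\le1}\ell(h)$. Fix a countable dense set $\mathbb D\subset\mathbb H$ of elements for which $h_1'$ is continuous with compact support.

**Lemma 5.2.** *(a) For $h\in\mathbb D$ with $|h|<c$, there are cdfs $G_h$ that belong to $\mathcal B_n(c)$ with probability tending to one and satisfy $|\mathbb W_{G_h}-\mathbb W-h|_\theta\to0$ in probability.*

*(b) For every linear form $\ell$,*
$$
\sup_{G\in\mathcal B_n(c)}\ell(\mathbb W_G)=\ell(\mathbb W)+c\|\ell\|+o_{\mathbf P}(1).
$$

*Proof.* (a) Take
$$
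\eta=\widehat\gamma\Big(1+\frac{h_0}{\sqrt k}\Big),\qquad nq=k+\sqrt k\,h_1(1),\qquad nq_j=1+\frac1{\sqrt k}h_1'\Big(\frac{n-j+1}k\Big)-\delta_n,
$$
where $\delta_n=O(\sqrt k/n)$ makes the total mass one. The masses are positive for large $n$. By Riemann sums, the left-hand side of (2.2) tends to $|h|^2$. Likewise, (5.4) is bounded uniformly in $s$ and $n$, and it tends to $h_1(s)$ locally uniformly in probability. Since also $z_{G_h}-z_{\widehat F}\to h_0$, part (a) follows.

(b) Part (a) gives the lower bound. By (5.4) and the Cauchy–Schwarz inequality,
$$
\ell(\mathbb W_G)-\ell(\mathbb W_{\widehat F})\le c\Big(\nu_0^2\frac{\widehat\gamma^2}{\gamma^2}+\iint\widehat N_n(\min(s,t))\,d\nu(s)\,d\nu(t)\Big)^{1/2}.
$$
The integrand is bounded by $O_{\mathbf P}(1)(st)^\theta$, so the right-hand side tends to $c\|\ell\|$ in probability. ∎

In the next two lemmas, $1/2<\gamma<1$. Put
$$
r_n=\frac{\gamma}{(1-\gamma)^2}\cdot\frac{\sqrt k\,T}{n},\qquad R_G(a,b)=\frac{m_G(b)\,S_F(a)}{m_F(b)\,S_G(a)} .
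$$
By regular variation, $\sqrt n\,r_n\to\infty$ and $\sqrt k\,r_n\to0$ in probability.

**Lemma 5.3.** *The following expansions are uniform in $a$ and $b$. If $a=Tt^{-\gamma}$ and $b=Ts^{-\gamma}$ with $1\le s\le t\le\infty$, then*
$$
m_F(b)\big(R_G(a,b)-1\big)=r_n\big(\ell_{s,t}(\mathbb W_G)+o_{\mathbf P}(1)\big). \tag{5.5}
$$
*If $T\le a\le b$, then*
$$
\sqrt k\log R_G(a,b)=(z_G+o_{\mathbf P}(1))\Big(\frac1\xi+\frac1\gamma\log\frac ba\Big). \tag{5.6}
$$
*If $a=Tt^{-\gamma}\le T\le b$, then*
$$
\sqrt k\log R_G(a,b)=\frac{\ell_{1,t}(\mathbb W_G)+o_{\mathbf P}(1)}\xi+\frac{z_G+o_{\mathbf P}(1)}\gamma\log\frac bT. \tag{5.7}
$$

*Proof.* Since $m_G(b)=bS_G(b)+P_G(b)$,
$$
\frac{n(m_G(b)-m_F(b))}{\sqrt k\,T}=\frac{w_G(s)}{s^\gamma}+\gamma\int_1^s\frac{w_G(r)}{r^{\gamma+1}}dr+\frac n{\sqrt k\,T}\int_T^\infty(S_G-S_F)\,dx .
$$
Together with (5.3) for $\beta=1$, this is (5.5) for $t=\infty$. For finite $t$ we also need
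$$
\frac{n\,m_F(b)}{\sqrt k\,T}\Big(\frac{S_G(a)}{S_F(a)}-1\Big)=\frac{m_F(b)}{TS_F(a)}\,w_G(t)=\frac{s^{1-\gamma}}{1-\gamma}\cdot\frac{w_G(t)}t+o_{\mathbf P}(1). \tag{5.8}
$$
The first equality is an identity. For $t\le K$, the second follows from Karamata's theorem. For $t>K$, use
$$
\frac{m_F(b)}{TS_F(a)}\le\frac{m_F(a)}{TS_F(a)}\le C\Big(t^{-\gamma}+\frac1T\Big),\qquad |w_G(t)|=O_{\mathbf P}\big(\min(t^\theta,\sqrt{n/k})\big).
$$
Because $\sqrt{n/k}/T\to0$ in probability, both expressions containing $w_G(t)$ in (5.8) are then $O_{\mathbf P}(K^{\theta-\gamma})+o_{\mathbf P}(1)$. Letting $K\to\infty$ proves (5.8) uniformly. Its case $s=1$ gives
$$
\sup_{a\le T}|S_G(a)/S_F(a)-1|=O_{\mathbf P}(k^{-1/2}). \tag{5.9}
$$
Now (5.5) follows from the identity
$$
m_F(b)(R_G(a,b)-1)=\frac{S_F(a)}{S_G(a)}\Big\{m_G(b)-m_F(b)-m_F(b)\Big(\frac{S_G(a)}{S_F(a)}-1\Big)\Big\}.
$$

For $T\le a\le b$, relations (5.1) and (5.2) give
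$$
\log R_G(a,b)=\log\frac{1-\gamma}{1-\eta}+\Big(\frac1\gamma-\frac1\eta\Big)\log\frac ba+O(\varepsilon_n)\Big(1+\log\frac ba\Big),
$$
which implies (5.6). Finally, (5.7) follows from $R_G(a,b)=R_G(a,T)R_G(T,b)/R_G(T,T)$ and $\sqrt k\,r_n/m_F(T)\to1/\xi$. ∎

**Lemma 5.4.** *Fix $\epsilon>0$ and $i\in\{1,2\}$. With probability tending to one, the following hold for all $G\in\mathcal B_n(c)$.*

1. *If $\ell(\mathbb W_G)\ge\epsilon$ for all $\ell\in\mathcal L_i$, then $F\preceq_iG$ and $\Lambda_F\ge\Lambda_G$ on $[p_0,1]$.*
2. *If $\ell(\mathbb W_G)\le-\epsilon$ for all $\ell\in\mathcal L_i$, then $G\preceq_iF$ and $\Lambda_G\ge\Lambda_F$ on $[p_0,1]$.*

*Proof.* The relation $F\preceq_2G$ means that $R_G(a,b)\ge1$ for all $a\le b$, and $F\preceq_1G$ means the same for $a=0$. Since $z_G=\ell_{1,1}(\mathbb W_G)$, the assertions about $\preceq_i$ follow from Lemma 5.3.

We turn to the Lorenz curves. The upper signs below refer to case 1 and the lower signs to case 2. Write $\mu_G=(1+\Delta)\mu_F$ and $J_G(p)=\int_p^1Q_G$. By Lemmas 5.1 and 5.3 there is a constant $C$ such that, for large $n$ and outside an event of arbitrarily small prescribed probability,
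$$
\frac{\epsilon r_n}{2\mu_F}\le\pm\Delta\le Cr_n,\qquad \pm(m_G-m_F)\ge\frac{\epsilon r_n}2\ \text{ on }[0,T],\qquad \pm\log\frac{m_G}{m_F}\ge\frac\epsilon{2\sqrt k}\ \text{ on }[T,\infty).
$$

*High levels.* By Karamata's theorem there is a constant $K$ such that
$$
KP_F(d)\ge J_F(p)\quad\text{whenever}\quad \tfrac12\le p<1\ \text{ and }\ (1-p)d\le2J_F(p). \tag{5.10}
$$
Choose $b_0$ with $KCm_F(b_0)\le\epsilon/2$. As $\sqrt k\,r_n\to0$, we obtain $\pm(m_G-m_F)\ge K|\Delta|m_F$ on $[b_0,\infty)$. The identity $P_G(d)=d\int_d^\infty m_G(b)b^{-2}db$ then gives
$$
\pm(P_G(d)-P_F(d))\ge K|\Delta|P_F(d),\qquad d\ge b_0. \tag{5.11}
$$
Fix $p_1<1$ larger than $1/2$, $p_0$ and $F(b_0)$. With probability tending to one, $Q_F(p)$ and $Q_G(p)$ are at least $b_0$ for all $p\ge p_1$. Consider such a $p$.

In case 1, take $d=Q_G(p)$. If $(1-p)d>2J_F(p)$, then $J_G(p)>2J_F(p)\ge(1+\Delta)J_F(p)$. Otherwise (1.1), (5.10) and (5.11) give
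$$
J_G(p)=(1-p)d+P_G(d)\ge J_F(p)+K\Delta P_F(d)\ge(1+\Delta)J_F(p).
$$
In case 2, take $d=Q_F(p)$. Then
$$
J_G(p)\le(1-p)d+P_G(d)\le J_F(p)-K|\Delta|P_F(d)\le(1+\Delta)J_F(p).
$$
Since $1-\Lambda_G=J_G/\mu_G$, both assertions hold on $[p_1,1]$.

*Remaining levels.* Choose $x_1$ with $F(x_1)>p_1$. Uniformly in $p\le p_1$, with probability tending to one,
$$
\Big|\int_0^p(Q_G-Q_F)\,ds\Big|\le\int_0^{x_1}|G-F|\,dx=O_{\mathbf P}(n^{-1/2})=o_{\mathbf P}(r_n).
$$
If $p_0>0$, it follows that $\Lambda_G/\Lambda_F=(1+o_{\mathbf P}(r_n))/(1+\Delta)$ uniformly on $[p_0,p_1]$. The lower bound on $\pm\Delta$ gives the required inequalities.

In the setting of Note 1.1, the support of $G$ lies above $Q_F(0+)$. The Lipschitz condition and the bound on $|G-F|$ then give $Q_G/Q_F=1+O_{\mathbf P}(n^{-1/2})$ uniformly near zero. Hence the same formula for $\Lambda_G/\Lambda_F$ holds on $(0,p_1]$. ∎

**Proof of Theorem 3.1.** The coefficient of $Z$ in each $\ell\in\mathcal L_i$ is one. Hence $1\le\|\ell\|\le C$ and $M_i^\pm\le C|\mathbb W|_\theta<\infty$. Given $W$, the quantity $\sup_\ell\ell(\mathbb W)/\|\ell\|$ is a supremum of affine functions of $Z$ with slopes in $[1/C,1]$. It is therefore an increasing homeomorphism of the real line. This proves the assertions about the cdf.

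Let $U_n$ be the event that $\Pi[F]\le\overline\Pi_n(c)$ for all $\Pi\in\mathcal C_i$. We show that its indicator tends in probability to that of $\{M_i^-\le c\}$.

*Coverage on $\{M_i^-<c\}$.* Choose $c'\in(M_i^-,c)$. Balls in $\mathbb H$ are weakly compact, and $\ell(\mathbb W+h)$ is affine in $\ell$ and in $h$, and weakly continuous in $h$. The minimax theorem (Fan, 1953) gives
$$
\max_{|h|\le c'}\ \inf_{\ell\in\mathcal L_i}\ell(\mathbb W+h)=\inf_{\ell\in\mathcal L_i}\big(\ell(\mathbb W)+c'\|\ell\|\big)\ge c'-M_i^->0 .
$$
Since $\|\ell\|\le C$, the infimum stays positive when the maximizer is replaced by a nearby element of $\mathbb D$. Thus $\{M_i^-<c\}$ is covered by the countably many events
$$
E_{h,j}=\Big\{\inf_{\ell\in\mathcal L_i}\ell(\mathbb W+h)>2/j\Big\},\qquad h\in\mathbb D,\quad |h|<c,\quad j\ge1 .
$$
On $E_{h,j}$, apart from an event of vanishing probability, the cdf $G_h$ of Lemma 5.2 falls under case 1 of Lemma 5.4 with $\epsilon=1/j$. Then $\Pi[F]\le\Pi[G_h]$ for all $\Pi\in\mathcal C_i$. Hence $\mathbf P(E_{h,j}\setminus U_n)\to0$ for all $h$ and $j$, and so $\mathbf P(\{M_i^-<c\}\setminus U_n)\to0$.

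*Failure on $\{M_i^->c\}$.* Let $i=2$, and fix $\ell=\sum_j\lambda_j\ell_{s_j,t_j}\in\mathcal L_2$. Put $a_j=Tt_j^{-\gamma}$ and $b_j=Ts_j^{-\gamma}$. For every value of $T$, the functional
$$
\Pi[G]=\sum_j\lambda_jS_F(a_j)\frac{m_G(b_j)}{S_G(a_j)}
$$
belongs to $\mathcal C_2$. By (5.5) and Lemma 5.2(b),
$$
\overline\Pi_n(c)-\Pi[F]=r_n\big(\ell(\mathbb W)+c\|\ell\|+o_{\mathbf P}(1)\big).
$$
Therefore $\mathbf P(U_n\cap\{\ell(\mathbb W)+c\|\ell\|<0\})\to0$. The map $(s,t)\mapsto\ell_{s,t}(\mathbb W)$ is continuous, both pathwise and in mean square. Countably many such events therefore cover $\{M_2^->c\}$, and $\mathbf P(U_n\cap\{M_2^->c\})\to0$.

For $i=1$, the form $\ell_{s,\infty}$ arises in the same way from $m_G(Ts^{-\gamma})$. By (5.7) with $t=\infty$, a positive constant multiple of $m_G(Ty)$, for fixed $y>1$, produces the form
$$
\ell_{1,1}+\frac{\gamma}{\xi\log y}\,\ell_{1,\infty},
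$$
which tends to $\ell_{1,1}$ as $y\to\infty$. The same argument thus applies, and it uses only finite sums $\sum_j\lambda_jm_G(b_j)$. These are $L$-functionals of the kind in Example 1.1.

As $\mathbf P(M_i^-=c)=0$, the claim about $U_n$ follows. With signs reversed, and with case 2 of Lemma 5.4, the indicator that all lower limits hold tends in probability to that of $\{M_i^+\le c\}$. Both limits in the theorem follow. ∎

**Proof of Corollary 3.1.** For fixed $\theta$, the forms $\ell_{s,t}$ depend continuously on $\gamma\in(\theta,1)$ in the operator norm induced by $|\cdot|_\theta$, uniformly in $(s,t)$. Since $\|\ell\|\ge1$, the variable $M_i^+$ is almost surely continuous in $\gamma$. Its cdf is continuous and strictly increasing on $(0,\infty)$, and $\mathbf P(M_i^+>0)\ge1/2$. Hence $c_i(\alpha,\cdot)$ is well defined and continuous. The balls are nested and $\widehat\gamma$ is consistent, so Theorem 3.1 applies with the estimated radius. The two-sided bound is Bonferroni's inequality. ∎

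**Proof of Theorem 3.2.**

*Reduction to a concave majorant.* Integration by parts gives
$$
\ell_{s,\infty}(\mathbb W)=Z+\xi W(1)+\xi(1-\gamma)\int_1^sr^{-\gamma}dW(r).
$$
Together with $Z$, these variables form a standard Brownian motion $B$ observed on $\{1\}\cup[a,a+\tau]$, where
$$
d=\xi^2,\qquad a=1+d,\qquad \tau=\xi^4/(1-\xi^2).
$$
Let $\Gamma$ be the least concave majorant of $B$ restricted to $\{0,1\}\cup[a,a+\tau]$. For a finite positive measure $\nu$ on the observation set, put $g(u)=\nu([u,\infty))$. Then $\operatorname{Var}\int B\,d\nu=\int g^2$, and
$$
\int B\,d\nu\le\int\Gamma\,d\nu=\int\Gamma'g\le\|(\Gamma')_+\|_2\,\|g\|_2 .
$$
Equality holds for $g=(\Gamma')_+$, whose measure is carried by points where $\Gamma=B$. By path continuity, finitely supported measures give the same supremum. Hence $M:=M_1^+$ satisfies $M^2=\int(\Gamma')_+^2$.

Fix $\lambda\in(0,1]$ and put $\vartheta=\lambda^{-2}-1$. Since $\mathbf Ee^{-\vartheta\chi_j^2/2}=\lambda^j$, it suffices to show that $\mathbf E[e^{-\vartheta M^2/2};M>0]$ equals the right-hand side of (3.1). We treat $\tau$ as a free parameter and replace it by an independent exponential variable $\mathbf e$ of rate $\beta^2/2$, where $\beta>0$ is arbitrary.

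*Faces up to an exponential time.* Let $\widetilde B(u)=B(a+u)-B(a)$. The slopes and lengths $(y_j,l_j)$ of the faces of the concave majorant of $\widetilde B$ on $[0,\mathbf e]$ form a Poisson process with intensity
$$
(2\pi l)^{-1/2}e^{-(y^2+\beta^2)l/2}\,dy\,dl
$$
(Pitman and Ross, 2012, Theorem 1, and Brownian scaling). For $y>0$, put $R=\sqrt{y^2+\beta^2}$ and
$$
V_y=\sum_jl_j(y_j-y)_+=\max_{u\le\mathbf e}\big(\widetilde B(u)-yu\big),\qquad A_y=\sum_{y_j>y}l_j,\qquad \Sigma_y=\sum_{0<y_j\le y}y_j^2l_j .
$$
The variable $\Sigma_y$ is independent of $(V_y,A_y)$. Write $y=\lambda\beta\sinh v$. The exponential formula for Poisson processes gives
$$
\mathbf Ee^{-\vartheta\Sigma_y/2}=\frac{\beta e^{\lambda v}}{y+R},\qquad \mathbf Ee^{-sV_y-tA_y}=\frac{y+R}{y+s+\sqrt{R^2+2t}} .
$$
By the second transform, $(V_y,A_y)$ has the density
$$
(y+R)\frac x{\sqrt{2\pi l^3}}\exp\Big(-\frac{(x+yl)^2}{2l}-\frac{\beta^2l}2\Big),\qquad x,l>0 .
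$$

*The first face.* For $b\in\{a,d\}$, consider the concave majorant of $B$ restricted to $\{a-b\}\cup[a,a+\mathbf e]$. Let $Y_b$ be its first slope, and let $K_b$ be the integral of the square of the positive part of its slope. Then $Y_b$ solves
$$
by-V_y=B(a)-B(a-b).
$$
The left-hand side increases in $y$ with derivative $b+A_y$. The right-hand side is $\mathcal N(0,b)$ and is independent of the faces. On $\{Y_b=y>0\}$ we have $K_b=y^2(b+A_y)+\Sigma_y$.

We change variables from this normal variable to $y$, and use
$$
\frac{(by-x)^2}{b}+\frac{(x+yl)^2}{l}=y^2(b+l)+\frac{x^2}{\varsigma^2},\qquad \varsigma^2=\frac{bl}{b+l}.
$$
For bounded measurable $f$, this yields
$$
\mathbf E\big[e^{-\vartheta K_b/2}f(Y_b,V_{Y_b});\,Y_b>0\big]
=\frac{\lambda\sqrt b}\pi\int_0^\infty\!\!\int_0^\infty\frac{\beta^2}2e^{-\beta^2(b\sinh^2v+l\cosh^2v)/2}\,e^{\lambda v}\,\bar f\,\frac{\cosh v}{\sqrt l}\,dl\,dv, \tag{$*$}
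$$
where
$$
\bar f=\int_0^\infty f(\lambda\beta\sinh v,x)\,\frac{x}{\varsigma^2}\,e^{-x^2/(2\varsigma^2)}dx .
$$

The event $\{M>0\}$ splits into two cases, according to whether time $1$ is a vertex of $\Gamma$. Below, $\Phi$ is the standard normal cdf.

*First case: $Y_a>0$ and $B(1)\le Y_a$.* Here $M^2=K_a$. Given $B(a)=ay-x$, the variable $B(1)$ is $\mathcal N(y-x/a,\,d/a)$. We therefore apply $(*)$ with $b=a$ and $f(y,x)=\Phi(x/\sqrt{ad})$. Integration by parts gives
$$
\bar f=\frac12\Big(1+\sqrt{\frac l{a(l+d)}}\Big).
$$
Substitute $\tau=a\sinh^2v+l\cosh^2v$. The contribution of this case becomes $\mathbf E\,I_1(\mathbf e)$, where
$$
I_1(\tau)=\frac\lambda{2\pi}\int_0^{v(\tau)}e^{\lambda v}\Big(\frac1{\sqrt{\tau/a-\sinh^2v}}+\frac1{\sqrt{\tau+d-\sinh^2v}}\Big)dv,\qquad \sinh^2v(\tau)=\frac\tau a .
$$

*Second case: $B(1)>(Y_a)_+$.* This inequality is equivalent to $B(1)>(Y_d)_+$, and here $M^2=B(1)^2+K_d$. The variable $B(1)$ is independent of $(Y_d,K_d)$, and
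$$
\mathbf E\big[e^{-\vartheta B(1)^2/2};B(1)>y\big]=\lambda\,\Phi(-y/\lambda).
$$
On $\{Y_d\le0\}$ we have $K_d=0$. By the arcsine law, this part contributes $\mathbf E\,I_2(\mathbf e)$, where
$$
I_2(\tau)=\frac\lambda{2\pi}\arcsin\sqrt{\frac d{d+\tau}} .
$$
On $\{Y_d>0\}$, apply $(*)$ with $b=d$ and $\bar f=\lambda\Phi(-\beta\sinh v)$. Integrating out $l$ gives the factor $\beta\sqrt{\pi/2}$, and
$$
\beta\sqrt{\pi/2}\;\Phi(-\beta\sinh v)=\frac12\int_{\sinh^2v}^\infty\frac{\beta^2}2e^{-\beta^2u/2}\frac{du}{\sqrt u}.
$$
After the substitution $\tau=u+d\sinh^2v$, this part contributes $\mathbf E\,I_3(\mathbf e)$, where
$$
I_3(\tau)=\frac{\lambda^2}{2\pi}\int_0^{v(\tau)}\frac{e^{\lambda v}\,dv}{\sqrt{\tau/d-\sinh^2v}} .
$$

*Inversion.* The functions $I_1,I_2,I_3$ do not depend on $\beta$. They are continuous in $\tau>0$, as is $\mathbf E[e^{-\vartheta M^2/2};M>0]$. By uniqueness of Laplace transforms, this expectation equals $I_1(\tau)+I_2(\tau)+I_3(\tau)$ for every $\tau>0$. At $\tau=\xi^4/(1-\xi^2)$ we have
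$$
\tau/a=\sinh^2v_1,\qquad \tau+d=\tau/d=\sinh^2v_0,\qquad d/(d+\tau)=1-\xi^2,
$$
which gives (3.1). ∎

**Proof of Theorem 3.3.** Let $\beta=1/\rho\in(\gamma,1]$. By (5.9), uniformly on $[0,T]$,
$$
S_G^\beta-S_F^\beta=\beta S_F^{\beta-1}(S_G-S_F)(1+o_{\mathbf P}(1)).
$$
Substitute $x=Ts^{-\gamma}$. The factor $((n/k)S_F(Ts^{-\gamma}))^{\beta-1}$ is $O_{\mathbf P}(1)$ uniformly in $s\ge1$, and it tends to $s^{\beta-1}$ locally uniformly. The function $s^{\theta-\gamma-1}$ is integrable on $[1,\infty)$. Adding (5.3), we obtain
$$
\frac{\mathrm{PHT}[\rho,G]-\mathrm{PHT}[\rho,F]}{k^{-1/2}u_n(k/n)^\beta}=\beta\gamma\Big\{\frac{z_G}{(\beta-\gamma)^2}+\frac{w_G(1)}{\beta-\gamma}+\int_1^\infty s^{\beta-\gamma-2}w_G(s)\,ds\Big\}+o_{\mathbf P}(1). \tag{5.12}
$$
Next, $(1-p)\mathrm{TVaR}[p,G]=\mu_G-\int_0^pQ_G$. As in the proof of Lemma 5.4, the last integral differs from its value at $F$ by $o_{\mathbf P}(r_n)$. Thus $(1-p)\mathrm{TVaR}[p,\cdot]$ also satisfies (5.12) with $\beta=1$.

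Since $d_n\to0$ and $\mathcal H$ is differentiable, there is a linear form $\ell$ such that
$$
\Pi[G]-\Pi[F]=d_n\big(\ell(\mathbb W_G)+o_{\mathbf P}(1)\big).
$$
Lemma 5.1, and Lemma 5.2(b) applied to $\ell$ and $-\ell$, give the theorem with $\sigma=\|\ell\|$. ∎

**Proof of Theorem 3.4.** In case 1, fix $s\ge1$ and put $d=Ts^{-\gamma}$ and $p=F(d)$. Then $p\ge p_0$ with probability tending to one. By (1.1) and (5.3),
$$
(1-p)\big(\mathrm{TVaR}[p,G]-\mathrm{TVaR}[p,F]\big)\le P_G(d)-P_F(d)=\frac{\sqrt k\,T}n\big(\ell_s^*(\mathbb W_G)+o_{\mathbf P}(1)\big),
$$
where
$$
\ell_s^*(z,w)=\frac{\gamma z}{(1-\gamma)^2}+\frac{\gamma w(1)}{1-\gamma}+\gamma\int_1^s\frac{w(r)}{r^{\gamma+1}}\,dr .
$$
In case 2, use $b=Ts^{-\gamma}$ and $\ell_s^*(z,w)=w(s)$.

By Lemma 5.2(b), for any $s_1,\dots,s_N$ the upper limit of the coverage probability is at most
$$
\mathbf P\big(\ell_{s_j}^*(\mathbb W)\ge-c\|\ell_{s_j}^*\|,\ j=1,\dots,N\big). \tag{5.13}
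$$
In both cases $\|\ell_s^*\|\to\infty$ as $s\to\infty$. In case 1 this is because $\int_1^\infty\!\int_1^\infty(rt)^{-\gamma-1}\min(r,t)\,dr\,dt$ diverges for $\gamma\le1/2$. On the other hand, for fixed $s$ the covariance of $\ell_s^*(\mathbb W)$ and $\ell_t^*(\mathbb W)$ is bounded in $t$.

We can therefore choose $s_1,\dots,s_N$ successively so that all pairwise correlations are as small as we please. Then (5.13) is arbitrarily close to $\Phi(c)^N$. Letting $N\to\infty$ completes the proof. ∎
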